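\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}

\newcommand{\LS}{L_\textnormal{S}}
\newcommand{\LP}{L_\textnormal{P}}

\begin{document}

\title{A Short Proof of the Optimal Tradeoff for Master-Aided Coded Computing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a MapReduce system in which $K$ edge nodes are assisted by a Master node that can map a fixed fraction of a large number of files. The output functions are assigned symmetrically, each to $s$ edge nodes. Chen and Wu expressed the minimum communication time of the sequential implementation as a minimum over splittings of the files into two subsystems, whose computation loads we take to be real numbers. We give a short, self-contained proof of this theorem for all $K$ and $s$. Earlier converses rest on an induction over subsets of nodes. Ours applies the chain rule along one ordering of the intermediate values and counts the nodes that hold or need each value. The same inequality settles the parallel implementation, where the Master node transmits at the same time as the edge nodes. We prove the formula of Chen and Wu for this implementation when $s=1$, show that it fails for $K=3$ and $s=2$, and give a linear program that yields the minimum time for every $s$.
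\end{abstract}

\section{Introduction}

In a MapReduce computation \cite{MapReduce}, nodes first map input files to intermediate values, then exchange these values, and finally reduce them to outputs. The exchange can take much of the running time. It can be shortened by mapping each file at several nodes and sending coded multicast messages.

In \cite{CDC}, Li \emph{et al.} introduced coded distributed computing (CDC) and found the optimal tradeoff between computation and communication. Their converse bounds the information sent by every subset of nodes, by induction on the size of the subset. In \cite{Optimality}, Yu \emph{et al.} extended the argument to arbitrary assignments: an intermediate value that is held by $c$ nodes and needed by $d$ others contributes $d/(c+d-1)$ to a lower bound on the load. Krishnan, Natarajan and Lalitha \cite{Umbrella} obtained this bound independently for general data exchange, again by induction, and used it to shorten several known converses. It also serves as the converse for the heterogeneous systems of \cite{Preset}.

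Chen and Wu \cite{CW} added a Master node that maps some of the files and reduces nothing. Their main theorem \cite[Theorem~1]{CW} gives the minimum communication time when the nodes transmit in turn. Its proof uses the CDC scheme, a second scheme for the Master node, the bound of \cite{Optimality}, and a convexity argument for sums of binomial coefficients. They also state a formula for the case where the Master node and the edge nodes transmit simultaneously \cite[Theorem~2]{CW}.

In this paper, we prove the main theorem of \cite{CW} from the basic properties of entropy. The new part is the converse. The chain rule splits the entropy of the transmitted symbols into one share per intermediate value. For each edge node, the shares of the values that it holds or needs must cover both its own symbol and its demand. Adding these inequalities over the nodes, and then summing by parts, gives the bound. There is no induction and no family of inequalities indexed by subsets of nodes, and the convexity argument is not needed. The resulting inequality also keeps track of the Master node's symbol separately. This lets us prove the parallel formula of \cite{CW} for $s=1$ and replace it, for general $s$, by an exact one. A replacement is necessary, as an example with three edge nodes and $s=2$ shows.

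Several ingredients are borrowed. The chain-rule step is the one in the standard proof of Shearer's lemma \cite{Shearer,Radhakrishnan}, and sorting by weight before summing by parts is the device behind Edmonds' greedy algorithm \cite{Edmonds}. The observation that a node's local values determine its own symbol and, with the other symbols, its demand is already used in \cite{CDC}. Our achievable scheme is the Vandermonde multicast of \cite{CDC,CW}, arranged so that one description covers both kinds of sender.

\section{Problem Formulation}\label{Sec_Model}

We use the model of \cite{CW}. Edge nodes $1,\ldots,K$ and a Master node, numbered $0$, share a noiseless broadcast link. There are $N$ input files and $Q$ output functions. The Master node can map at most $M_0=\mu N$ files. The parameters $K$, $Q$, $s\in\{1,\ldots,K\}$, $\mu\in[0,1]$ and the length $T$ below are fixed as $N$ grows.

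\subsubsection{Map phase}
Node $k\in\{0,\ldots,K\}$ maps a set $\mathcal M_k$ of files, with $|\mathcal M_0|\le M_0$. A node that maps file $n$ \emph{holds} the intermediate values $v_{1,n},\ldots,v_{Q,n}\in\mathbb F_{2^T}$. Every file must be mapped by some node.

\begin{Definition}
(Computation Load): The computation load is $r\triangleq\frac1N\sum_{k=1}^K|\mathcal M_k|$.
\end{Definition}

Since every file is mapped, $1-\mu\le r\le K$. We assume this range throughout.

\subsubsection{Shuffle phase}
Node $k\in\{0,\ldots,K\}$ broadcasts a symbol $X_k$ of $l_k$ bits, which is a function of the values that it holds.

\begin{Definition}
(Communication Time): The times of the sequential and the parallel implementation are
\begin{equation}
\LS\triangleq\frac{l_0+l_1+\cdots+l_K}{QNT},\qquad
\LP\triangleq\frac{\max\{l_1+\cdots+l_K,\ l_0\}}{QNT}.
\end{equation}
\end{Definition}

\subsubsection{Reduce phase}
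Each output function is assigned to a set of $s$ edge nodes, called its \emph{reducers}. Every such set is assigned the same number $Q/\binom Ks$ of functions. A reducer of function $q$ \emph{needs} those values $v_{q,n}$ that it does not hold. It must recover them from $X_0,\ldots,X_K$ and the values that it holds, for every realization of the intermediate values.

A pair $(r,L)$ is feasible if, for every $\epsilon>0$ and all sufficiently large $N$, some scheme has computation load within $\epsilon$ of $r$ and communication time within $\epsilon$ of $L$. The infimum of the feasible $L$ is denoted by $\LS^*(r,s,M_0)$ or $\LP^*(r,s,M_0)$, according to the implementation.

\section{Main Results}\label{Sec_Results}

Let
\begin{equation}
p_{j,d}\triangleq\binom{K-j}{d}\binom{j}{s-d}\Big/\binom Ks .
\end{equation}
If a file is mapped by exactly $j$ edge nodes, then $p_{j,d}$ is the fraction of its values that are needed by exactly $d$ nodes. Put
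\begin{equation}\label{EqL}
L_1(j,s)\triangleq\sum_{d=1}^s p_{j,d}\,\frac{d}{j+d-1},\qquad
L_2(j,s)\triangleq\sum_{d=1}^s p_{j,d}\,\frac{d}{j+d}.
\end{equation}
These are the functions $L_1,L_2$ of \cite{CW}, because for $\ell=j+d$ we have
\[
\frac{\binom K\ell\binom{\ell-1}{j}\binom{j}{\ell-s}}{\binom Kj\binom Ks}=p_{j,d}\,\frac d\ell .
\]
Let $L_1^*(\cdot,s)$ be the lower convex envelope of the points $(j,L_1(j,s))$, $1\le j\le K$, and let $L_2^*(\cdot,s)$ be that of the points $(j,L_2(j,s))$, $0\le j\le K$. Let $\mathcal F(r)$ be the set of real triples $(\alpha,r_1,r_2)\in[1-\mu,1]\times[1,K]\times[0,K]$ with $\alpha r_1+(1-\alpha)r_2=r$.

\begin{Definition}
(Profile): The profile $(x,y)$ of a map design consists of $x_1,\ldots,x_K$ and $y_0,\ldots,y_K$. Here $y_j$ is the fraction of files mapped by exactly $j$ edge nodes and by the Master node, and $x_j$ is the fraction mapped by exactly $j$ edge nodes and not by the Master node. We set $x_0=0$ and write $\Omega(r)$ for the compact set of all real $(x,y)\ge0$ with
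\begin{equation}
\sum_j(x_j+y_j)=1,\qquad \sum_j y_j\le\mu,\qquad \sum_j j(x_j+y_j)=r .
\end{equation}
\end{Definition}

The value of a lower convex envelope at a point is the least average over distributions with that mean. Given $(x,y)\in\Omega(r)$, take $\alpha=\sum_jx_j$, and let $r_1,r_2$ be the means of the distributions $x/\alpha$ and $y/(1-\alpha)$; a part of weight zero is ignored. This gives a triple in $\mathcal F(r)$ with
\begin{equation}\label{EqEnv}
\alpha L_1^*(r_1,s)\le\sum_{j\ge1}x_jL_1(j,s),\qquad
(1-\alpha)L_2^*(r_2,s)\le\sum_{j\ge0}y_jL_2(j,s).
\end{equation}
Conversely, every triple in $\mathcal F(r)$ arises from a point of $\Omega(r)$ for which both inequalities are equalities.

\begin{Theorem}[Chen and Wu {\cite[Theorem~1]{CW}}]\label{ThmS}
For $1\le s\le K$, $\mu\in[0,1]$ and $r\in[1-\mu,K]$,
\begin{equation}\label{EqSeq}
\LS^*(r,s,M_0)=\min_{(\alpha,r_1,r_2)\in\mathcal F(r)}\big\{\alpha L_1^*(r_1,s)+(1-\alpha)L_2^*(r_2,s)\big\}.
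\end{equation}
\end{Theorem}

\begin{proof}
By \eqref{EqEnv} and its converse, the right side of \eqref{EqSeq} is the minimum over $\Omega(r)$ of
\begin{equation}\label{EqC}
C(x,y)\triangleq\sum_{j\ge1}x_jL_1(j,s)+\sum_{j\ge0}y_jL_2(j,s).
\end{equation}
Section~\ref{Scheme} achieves $C(x,y)$ for every $(x,y)\in\Omega(r)$. Appendix~\ref{Converse} shows that no smaller time than this minimum is feasible.
\end{proof}

\begin{Remark}\label{RemRange}
The formula displayed in \cite{CW} lists $r_1,r_2\in\{0,\ldots,K\}$ under the minimum, while the converse there ends with real $r_1,r_2$. The real ranges are the ones required: for $\mu=0$ and non-integer $r$, no triple with integer $r_1$ is admissible. Also, \cite{CW} includes the point $j=0$ in the envelope $L_1^*$. This point describes a file that no node maps. Appendix~\ref{Range} shows that including it does not change \eqref{EqSeq}.
\end{Remark}

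For the parallel implementation, we let the Master node serve only part of the values that it holds. Let $\mathcal Z(y)$ be the set of arrays $z=(z_{j,d})$, $0\le j\le K$, $1\le d\le s$, with $0\le z_{j,d}\le y_j$ and $z_{0,d}=y_0$. Put
\begin{equation}\label{EqEG}
E\triangleq\sum_{j=1}^K\sum_{d=1}^s(x_j+y_j-z_{j,d})\,\frac{p_{j,d}\,d}{j+d-1},\qquad
G\triangleq\sum_{j=0}^K\sum_{d=1}^s z_{j,d}\,\frac{p_{j,d}\,d}{j+d}.
\end{equation}
These will be the loads of the edge nodes and of the Master node.

\begin{Theorem}\label{ThmP}
For $1\le s\le K$, $\mu\in[0,1]$ and $r\in[1-\mu,K]$,
\begin{equation}\label{EqPara}
\LP^*(r,s,M_0)=\min_{(x,y)\in\Omega(r),\ z\in\mathcal Z(y)}\ \max\{E,G\}.
\end{equation}
\end{Theorem}

\begin{proof}
See Section~\ref{Scheme} for achievability and Appendix~\ref{Converse} for the converse.
\end{proof}

\begin{Corollary}\label{CorP}
For $s=1$, $\mu\in[0,1]$ and $r\in[1-\mu,K]$,
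\begin{equation}\label{EqParaCW}
\LP^*(r,s,M_0)=\min_{(\alpha,r_1,r_2)\in\mathcal F(r)}\max\big\{\alpha L_1^*(r_1,s),\ (1-\alpha)L_2^*(r_2,s)\big\}.
\end{equation}
\end{Corollary}

\begin{proof}
Only $d=1$ occurs. Replacing $(x_j,y_j)$ by $(x_j+y_j-z_{j,1},\,z_{j,1})$ stays within $\Omega(r)$ and changes neither $E$ nor $G$. We may therefore take $z_{j,1}=y_j$ in \eqref{EqPara}. Then $E$ and $G$ are the two sums in \eqref{EqEnv}.
\end{proof}

\begin{Remark}
Formula \eqref{EqParaCW} is asserted for every $s$ in \cite[Theorem~2]{CW}. Example~2 below shows that it is false in this generality.
\end{Remark}

\section{Illustrative Examples}\label{Examples}

\noindent\textbf{Example 1} ($s=1$, $M_0=0$): We illustrate the converse when every file is mapped by exactly $r$ edge nodes. There are $J=QN(1-r/K)$ needed values, and each is held or needed by $r+1$ nodes. Let $X$ denote all the transmitted symbols, and measure entropy in units of $T$ bits. The chain rule splits $H(X)$ into one share per value. We show in Appendix~\ref{Converse} that the shares of the values held or needed by node $k$ add up to at least $H(X_k)$ plus the number of values that node $k$ needs. Summing over $k$ counts each share $r+1$ times, so
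\[
(r+1)H(X)\ge\sum_kH(X_k)+J\ge H(X)+J .
\]
Hence $\LS\ge\frac1r(1-\frac rK)$, which is the CDC load.

\medskip
\noindent\textbf{Example 2} ($K=N=Q=M_0=3$, $s=2$, $r=1$): Edge node $k$ maps file $k$, and the Master node maps all three files. Function $q$ is reduced by the two edge nodes other than $q$. Edge node $k$ sends $v_{k,k}$, while the Master node sends
\[
v_{1,2}\oplus v_{1,3},\qquad v_{2,1}\oplus v_{2,3},\qquad v_{3,1}\oplus v_{3,2}.
\]
Node 1 receives $v_{2,2}$ and $v_{3,3}$ directly. It holds $v_{2,1}$ and $v_{3,1}$, so it also recovers $v_{2,3}$ and $v_{3,2}$. The other nodes decode in the same way. Thus $\LP=3/9$, and repeating the scheme on triples of files gives $\LP^*\le1/3$ for $\mu=1$.

On the other hand, for $j=0,1,2,3$ the values of $L_1(j,2)$ are $2,1,\frac13,0$, and those of $L_2(j,2)$ are $1,\frac59,\frac29,0$. Both $5L_1(j,2)$ and $9L_2(j,2)$ are at least $9-4j$. The same then holds for the envelopes, with or without the point $j=0$ of $L_1$. Every admissible triple therefore satisfies
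\[
14\max\{\alpha L_1^*,(1-\alpha)L_2^*\}\ge5\alpha L_1^*+9(1-\alpha)L_2^*\ge9-4r=5 .
\]
So the right side of \eqref{EqParaCW} is at least $5/14>1/3$, under each reading of the ranges in Remark~\ref{RemRange}. The gain comes from letting the Master node and an edge node serve different values of the same file.

\section{General Achievable Scheme}\label{Scheme}

We code separately within batches of files whose size does not depend on $N$. Fix an integer $\eta$ with $2^{\eta T}\ge K2^KQ$.

\subsection{Coding within a Batch}

\subsubsection{Map phase}
For $j\ge1$, a \emph{$j$-batch} has $\eta$ files for each label $(\mathcal A,a)$, where $\mathcal A$ is a set of $j$ edge nodes and $a\in\mathcal A$. These files are mapped by the nodes of $\mathcal A$. A $0$-batch has $\eta$ files with the single label $\mathcal A=\varnothing$. The Master node maps either the whole batch or none of it, and it maps every $0$-batch.

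For each label and each function $q$, join the corresponding $\eta$ intermediate values into a \emph{packet} in $\mathbb F_{2^{\eta T}}$. A batch has at most $K2^KQ$ packets. If $\mathcal P$ is the set of reducers of $q$, the packet is needed by the nodes of $\mathcal P\setminus\mathcal A$.

\subsubsection{Shuffle phase}
Fix $d\ge1$ and consider the packets with $|\mathcal P\setminus\mathcal A|=d$. They form a fraction $p_{j,d}$ of the batch. We serve them in one of two ways. Either the sender of each packet is the node $a$ of its label, which requires $j\ge1$, or the sender of all of them is the Master node, which requires that it map the batch. The \emph{audience} of a packet is $\mathcal R=(\mathcal A\cup\mathcal P)\setminus\{\text{sender}\}$. It has $j+d-1$ nodes in the first case and $j+d$ in the second.

Let $U_1,\ldots,U_g$ be the packets with a given sender and audience $\mathcal R$. Each is needed by $d$ nodes of $\mathcal R$ and held by the others. The construction is symmetric under permutations of $\mathcal R$, so every node of $\mathcal R$ needs the same number $h=gd/|\mathcal R|$ of these packets. The sender chooses distinct $\beta_1,\ldots,\beta_g\in\mathbb F_{2^{\eta T}}$ and broadcasts
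\begin{equation}
\sum_{i=1}^g\beta_i^{\,e}\,U_i,\qquad e=0,\ldots,h-1 .
\end{equation}
Each node of $\mathcal R$ subtracts the packets that it holds and solves an $h\times h$ Vandermonde system. The cost per packet is $h/g=d/|\mathcal R|$, which is $d/(j+d-1)$ for the edge nodes and $d/(j+d)$ for the Master node.

\subsection{Overall Communication Time}

Let $(x,y)\in\Omega(r)$. For each $j$, form as many $j$-batches not mapped by the Master node as fit into $x_jN$ files, and as many mapped by it as fit into $y_jN$ files. The $O(1)$ remaining files are mapped by all edge nodes and need no transmission. The Master node maps at most $M_0$ files, and the computation load is $r+O(1/N)$.

For the sequential implementation, the Master node serves the batches that it maps and the edge nodes serve the rest. By \eqref{EqL}, $\LS=C(x,y)+O(1/N)$.

For the parallel implementation, let $z\in\mathcal Z(y)$. For each $(j,d)$ with $y_j>0$, the Master node serves the packets needed by $d$ nodes in a fraction $z_{j,d}/y_j$, rounded down, of the $j$-batches that it maps. The edge nodes serve all other needed packets. By \eqref{EqEG}, $\LP=\max\{E,G\}+O(1/N)$.

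\section{Conclusions and Future Direction}

For symmetric reduce assignments and a large number of files, we derived the optimal times of both implementations of the master-aided system from one entropy inequality, Lemma~\ref{LemKey} below. The two-subsystem formula of Chen and Wu, with real subsystem loads, is exact for the sequential implementation with any $s$ and for the parallel implementation with $s=1$. For larger $s$, an optimal parallel scheme may have to divide the values of a file between the two kinds of sender. It would be interesting to know whether the method gives exact results when every edge node has its own link rate.

\appendices

\section{Converse Proofs of Theorems \ref{ThmS} and \ref{ThmP}}\label{Converse}

Fix a scheme, and let $(x,y)$ be its profile. Let $V_1,\ldots,V_J$ be the intermediate values that are needed by at least one node, in an order to be chosen later. Take them independent and uniform, and set all other intermediate values to zero. Entropy is measured in units of $T$ bits, so $H(V_i)=1$. Let $d_i\ge1$ be the number of edge nodes that need $V_i$, and let $\ell_i$ be the number of edge nodes that hold or need it.

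Write $X=(X_0,\ldots,X_K)$ and $V_{>i}=(V_{i+1},\ldots,V_J)$, and define the shares
\begin{equation}
u_i\triangleq I(X;V_i\mid V_{>i})=1-H(V_i\mid X,V_{>i}),\qquad m_i\triangleq I(X_0;V_i\mid V_{>i}).
\end{equation}
Then $0\le m_i\le u_i$. If the Master node does not hold $V_i$, then $V_i$ is independent of $(X_0,V_{>i})$, so $m_i=0$. Since $X$ is a function of $V_1,\ldots,V_J$, the chain rule gives
\begin{equation}\label{EqChain}
\sum_{i\le t}u_i=H(X\mid V_{>t}),\qquad \sum_{i\le t}m_i=H(X_0\mid V_{>t}),\qquad 0\le t\le J .
\end{equation}

\begin{Lemma}\label{LemKey}
For any order of the values and any weights $\pi_1\ge\cdots\ge\pi_J\ge0$,
\begin{equation}\label{EqKey}
\sum_{i=1}^J\pi_i\,d_i\le\sum_{i=1}^J\pi_i\big[(\ell_i-1)u_i+m_i\big].
\end{equation}
\end{Lemma}

\begin{proof}
The weight vector is a nonnegative combination of vectors $(1,\ldots,1,0,\ldots,0)$. It thus suffices to prove the unweighted inequality over $i\le t$, for each $t$. Put $Z=V_{>t}$. For an edge node $k$, let $\mathcal H$ and $\mathcal D$ be the sets of indices $i\le t$ of the values that it holds and needs, respectively. The pair $(V_{\mathcal H},Z)$ includes everything that node $k$ holds. It therefore determines $X_k$, and together with $X$ it determines $V_{\mathcal D}$. Hence
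\[
\sum_{i\in\mathcal H\cup\mathcal D}(1-u_i)
\le H(V_{\mathcal H\cup\mathcal D}\mid X,Z)
= H(V_{\mathcal H}\mid X,Z)
\le H(V_{\mathcal H}\mid X_k,Z)
=|\mathcal H|-H(X_k\mid Z).
\]
The first step expands $H(V_{\mathcal H\cup\mathcal D}\mid X,Z)$ by the chain rule in decreasing order of index, and uses that conditioning on all of $V_{>i}$ can only lower the term of $V_i$. Rearranging gives
\[
\sum_{i\in\mathcal H\cup\mathcal D}u_i\ge|\mathcal D|+H(X_k\mid Z).
\]
Now sum over $k=1,\ldots,K$. Each index $i\le t$ is counted $\ell_i$ times on the left and $d_i$ times on the right. By subadditivity and \eqref{EqChain}, $\sum_{k=1}^K H(X_k\mid Z)\ge H(X\mid Z)-H(X_0\mid Z)=\sum_{i\le t}(u_i-m_i)$. Thus
\[
\sum_{i\le t}\ell_iu_i\ge\sum_{i\le t}d_i+\sum_{i\le t}(u_i-m_i).\qedhere
\]
\end{proof}

\subsection{The Lower Bound of $\LS$}

Let $c_i=\ell_i$ if the Master node holds $V_i$, and $c_i=\ell_i-1$ otherwise. In both cases $(\ell_i-1)u_i+m_i\le c_iu_i$, and $c_i\ge1$ because some node holds $V_i$. Order the values so that $c_1\le\cdots\le c_J$, and apply Lemma~\ref{LemKey} with $\pi_i=1/c_i$:
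\begin{equation}\label{EqSum}
\sum_{i=1}^J\frac{d_i}{c_i}\le\sum_{i=1}^Ju_i=H(X)\le\frac{l_0+\cdots+l_K}{T}=QN\LS .
\end{equation}
A file mapped by $j$ edge nodes has $Qp_{j,d}$ values with $d_i=d$ and $\ell_i=j+d$. It contributes $QL_2(j,s)$ to the left side if the Master node maps it, and $QL_1(j,s)$ otherwise. Hence $\LS\ge C(x,y)$.

If $(r,L)$ is feasible, take schemes whose loads and times tend to $r$ and $L$. Their profiles have a limit point in $\Omega(r)$, so $L\ge\min_{\Omega(r)}C$. This completes the proof of Theorem~\ref{ThmS}.

\begin{Remark}
The derivation of \eqref{EqSum} does not use the symmetry of the reduce assignment. Without a Master node, \eqref{EqSum} is the general bound of \cite[Lemma~1]{Optimality} and \cite[Theorem~1]{Umbrella}, which is thus also proved without induction.
\end{Remark}

\subsection{The Lower Bound of $\LP$}

Fix $\lambda\in[0,1]$. Give $V_i$ the price $(1-\lambda)/(\ell_i-1)$ if some edge node holds it, and the price $\lambda/\ell_i$ if the Master node holds it. Let $\pi_i$ be the least price that $V_i$ receives, and order the values so that $\pi_1\ge\cdots\ge\pi_J$. We claim that
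\begin{equation}\label{EqPrice}
\pi_i\ell_i\,m_i\le\lambda m_i,\qquad \pi_i(\ell_i-1)(u_i-m_i)\le(1-\lambda)(u_i-m_i).
\end{equation}
The first inequality holds because $m_i=0$ unless the Master node holds $V_i$. The second is clear unless $\pi_i(\ell_i-1)>1-\lambda$. In that case no edge node holds $V_i$, so $\ell_i=s\ge2$ and $\pi_i>(1-\lambda)/(s-1)$. Every value is held or needed by each of its $s$ reducers, so a value held by an edge node has weight at most $(1-\lambda)/(s-1)$. All such values therefore come after $V_i$. Then $V_{>i}$ determines $X_1,\ldots,X_K$, so $u_i=m_i$, and the claim follows.

The left sides in \eqref{EqPrice} add up to $\pi_i[(\ell_i-1)u_i+m_i]$. By Lemma~\ref{LemKey} and \eqref{EqChain},
\begin{equation}
\sum_{i=1}^J\pi_id_i\le(1-\lambda)H(X_1,\ldots,X_K\mid X_0)+\lambda H(X_0)\le QN\LP .
\end{equation}
The left side equals $QN\min_{z\in\mathcal Z(y)}\{(1-\lambda)E+\lambda G\}$, since this minimum is attained by choosing the cheaper available sender for each pair $(j,d)$.

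The minimax theorem \cite{Neumann} states that, for a function on a product of two polytopes that is affine in each argument, the maximum over one argument and the minimum over the other may be interchanged. Hence
\[
\LP\ge\max_{\lambda\in[0,1]}\ \min_{z\in\mathcal Z(y)}\{(1-\lambda)E+\lambda G\}=\min_{z\in\mathcal Z(y)}\max\{E,G\}.
\]
Passing to a limit point of the minimizing triples $(x,y,z)$, as above, completes the proof of Theorem~\ref{ThmP}.

\section{Range of $r_1$ for the Sequential Implementation}\label{Range}

We show that \eqref{EqSeq} is unchanged if the point $j=0$ is added to the envelope $L_1^*$ and $r_1$ ranges over $[0,K]$. This amounts to allowing $x_0>0$ in $\Omega(r)$ and adding $x_0L_1(0,s)$ to $C$. For $s=1$ the cost $L_1(0,1)$ is infinite, so assume $s\ge2$. Then $L_1(0,s)=1+\frac1{s-1}$ and $L_1(1,s)=L_2(0,s)=1$.

Fix a set $\mathcal A$ of $j$ edge nodes. The numbers $L_1(j,s)$ and $L_2(j,s)$ are the averages of $d/(\ell-1)$ and $d/\ell$ over all $s$-sets $\mathcal P$, where $d=|\mathcal P\setminus\mathcal A|\le s$ and $\ell=|\mathcal A\cup\mathcal P|\ge s$. Removing a node from $\mathcal A$ either raises $d$ by one and keeps $\ell$, or keeps $d$ and lowers $\ell$ by one to a value that is still at least $s$. In either case both ratios grow by at most $\frac1{s-1}$. So lowering $j$ by one raises $L_1$ and $L_2$ by at most $\frac1{s-1}$.

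Among the minimizers of the enlarged problem, choose one with the least $x_0$, and suppose that $x_0>0$. If $\sum_jy_j<\mu$, moving a little mass from $x_0$ to $y_0$ lowers the cost, which is impossible. Otherwise the mean number of nodes per file, counting the Master node, is $r+\mu\ge1$. As $x_0>0$, some $x_j$ with $j\ge2$ or some $y_j$ with $j\ge1$ is then positive. Move a small mass $\delta$ from that entry to the preceding entry of the same vector, and move $\delta$ from $x_0$ to $x_1$. The constraints still hold. The first move costs at most $\frac\delta{s-1}$, and the second saves exactly $\frac\delta{s-1}$. We obtain a minimizer with smaller $x_0$, a contradiction. Hence $x_0=0$.

\end{document}
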